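\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nxt}{next}

\begin{document}
\title{Distinct Counting with a Self-Forgetting Sample:\\
Only Concurrent Pairs Matter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating the number $n$ of distinct keys in a data stream is a basic task in
databases and network monitoring. The self-learning bitmap and the sketches that
followed it have variance proportional to $n^2$, the order of the number of pairs
of keys, on every stream. They need $\Omega(\epsilon^{-2})$ bits for relative error
$\epsilon$, which is unavoidable in the worst case. In this paper we show that only
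the {\em concurrent} pairs have to be paid for. Let $\Gamma$ be the number of pairs
of keys whose lifetimes, from first to last occurrence, overlap. We give a simple
algorithm, the {\em self-forgetting sample (F-sample)}, that uses no hash function
and is told nothing about the lifetimes. On every stream of length at most $T$ it
is exactly unbiased and has variance $O(\Gamma/k)$ while storing $O(k\log T)$ keys,
for any $k\geq 200\ln T$. Its memory is optimal for this guarantee up to a constant
factor. We then prove a converse for {\em every} pattern of lifetimes whose average
concurrency exceeds a constant times $m$: any $m$-bit algorithm, even one designed
for that pattern, has mean square error $\Omega(\Gamma/m)$ on some stream that fits
the pattern. Up to logarithmic factors, the cost of distinct counting is therefore
$(\Gamma/n^2)\,\epsilon^{-2}$, and one algorithm attains it for all such patterns
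at once. When keys are short-lived, as network flows are, this can be exponentially
less than what any duplicate-insensitive sketch requires.
\end{abstract}

\section{Introduction}\label{sec:intro}

The number of distinct keys in a data stream is one of the first statistics that a
database or a network operator asks for. On a network link, for example, each
packet carries the key of its flow, and the number of flows is used to plan
capacity and to detect attacks. The keys are too many to list, so the count must be
estimated in one pass from a small summary.

\citet{CCSN} asked for an estimator that is equally accurate on all links, whatever
their scale. Their self-learning bitmap (S-bitmap) is unbiased and has variance
$\epsilon^2n^2$ on every stream whose number $n$ of distinct keys lies in a given
range. Later work has reduced the memory needed for this accuracy to a small
constant times $\epsilon^{-2}$ bits \citep{Ting,Cohen,PWY,Ertl}. In the worst case
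the order $\epsilon^{-2}$ cannot be improved \citep{IW,Woodruff}.

Flows, however, are short. A link that carries a billion flows in a day may have
only a million under way at any moment. All the sketches above guard against the
return of every key they have seen, and it is natural to ask whether this is
necessary. Three difficulties arise. The algorithm is not told when a key has
appeared for the last time. Even the active keys are far too many to store. And
some keys return after a long silence, so any fixed timeout gives a biased count.

Call the interval between the first and last occurrences of a key its
{\em lifetime}, and call two keys {\em concurrent} if their lifetimes intersect.
The {\em concurrency graph} of a stream $\sigma$ has the $n$ distinct keys as
vertices and the concurrent pairs as edges. Put
\[
\Gamma=\Gamma(\sigma)=\text{number of concurrent pairs},\qquad \rho=\Gamma/n^2<1/2 .
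\]
Say that $\sigma'$ {\em fits} $\sigma$ if it is no longer than $\sigma$ and its
concurrency graph is isomorphic to a subgraph of that of $\sigma$. We measure the
difficulty of the pattern of lifetimes in $\sigma$ by
\[
R_m(\sigma)=\inf_{m\text{-bit algorithms}}\ \max_{\sigma'\text{ fits }\sigma}\
\E\big(\hat n(\sigma')-n(\sigma')\big)^2 ,
\]
where the algorithm may be chosen with full knowledge of $\sigma$. In this article
we determine $R_m(\sigma)$ up to logarithmic factors. Let streams have length at
most $T$ and keys in a universe of size $U\geq T^2$. There are absolute constants
$c,C>0$ such that, for every stream $\sigma$ and every $m$ with
$C\log^2T\log U\leq m\leq c\,\Gamma/n$,
\begin{equation}\label{eq:main}
c\,\frac{\Gamma(\sigma)}{m}\ \leq\ R_m(\sigma)\ \leq\
C\,\frac{\Gamma(\sigma)}{m}\,\log T\log U .
\end{equation}
The classical law $n^2/m$ is the case of the complete graph.

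The upper bound is attained by a single exactly unbiased algorithm, called
{\em F-sample}, that knows nothing about $\sigma$ (Theorems~\ref{thm:unbiased}
and~\ref{thm:variance}). The lower bound holds for arbitrary algorithms, biased or
not (Theorem~\ref{thm:every}). We also show that any algorithm whose mean square
error is at most $\Gamma/k$ on all streams needs as much memory as F-sample, up to
a constant factor (Theorem~\ref{thm:memory}). To see the size of the gain, let $T$
and $U$ be polynomial in $n$, and let at most $\sqrt n$ keys be active at a time.
Then F-sample reaches relative error $n^{-1/4}$ with $O(\log^3n)$ bits. S-bitmap,
HyperLogLog and all their duplicate-insensitive relatives need $\Omega(\sqrt n)$
bits.

Section~\ref{sec:background} fixes the model and reviews earlier methods.
Sections~\ref{sec:algorithm} and~\ref{sec:estimation} present F-sample and its
martingale structure. Section~\ref{sec:rule} gives the dimensioning rule and the
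variance bound. Section~\ref{sec:opt} proves the lower bounds and compares the
methods, and Section~\ref{sec:flow} applies the results to flow traffic. We write
$\ln$ for the natural logarithm and $\log$ for the logarithm to base 2. The main
symbols are collected in Table~\ref{tb:notation}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$T$, $U$ & bound on the stream length, size of the universe\\
$n$, $\hat n$ & number of distinct keys, its estimate\\
$\Gamma$, $\rho$ & number of concurrent pairs, $\Gamma/n^2$\\
$m$ & memory in bits\\
$Q_\ell$ & queue at level $\ell$, whose entries have weight $2^\ell$\\
$k$, $k_0$ & capacity parameter, smallest capacity $\lceil 200\ln T\rceil$\\
$f_1<\dots<f_n$ & positions of the last occurrences of the keys\\
$c_i$ & number of keys that occur both before and after $f_i$\\
$\nxt(u)$ & next position that carries the same key as position $u$\\
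\hline
\end{tabular}
\caption{Notation.}\label{tb:notation}
\end{table}

\section{Background}\label{sec:background}

\subsection{Overview}

A stream is a sequence $x_1,x_2,\dots$ of at most $T$ keys from $\{1,\dots,U\}$,
where $T\geq2$ and $U\geq T^2$. It is fixed independently of the algorithm's random
choices. An {\em $m$-bit algorithm} keeps one of $2^m$ states between items. For
the lower bounds we are generous. The next state may be any function of the current
state, the item, its position, and a random string $\omega$ that is stored free of
charge. The output may be any function of the last state, the length of the stream,
and $\omega$. This covers ideal hash functions as well as fresh coins. Our own
algorithm uses only fresh coins.

\subsection{Duplicate-insensitive sketches}

An algorithm is {\em duplicate-insensitive} if, for each $\omega$, its output does
not change when all repeated occurrences are deleted from the stream. This class
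contains the sketch of \citet{FM}, HyperLogLog \citep{HLL}, and every other
mergeable sketch. It also contains S-bitmap and the martingale estimators of
\citet{Ting} and \citet{Cohen}, with which \citet{PWY} reach about
$1.63\,\epsilon^{-2}$ bits. Worst-case optimal algorithms that do not assume ideal
hashing were given by \citet{KNW} and \citet{Blasiok}. A duplicate-insensitive
algorithm cannot tell an easy stream from a hard one, a point we make precise in
Corollary~\ref{cor:di}.

\subsection{Sampling methods}

F-sample combines two known devices. The first is to delete a stored key when it
returns and to sample it afresh. This is the idea behind the hash-free algorithm of
\citet{CVM} and its unbiased version \citep{Knuth}. Those algorithms use a single
sampling rate, and with $k$ stored keys their variance is of order $n^2/k$ even if
no key repeats.

The second device is to let two equal weights compete, the winner taking both. This
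is the pivotal method of \citet{DT}. \citet{CCD} pair neighboring items in order to
reduce variance, and \citet{Srinivasan} proved Chernoff bounds for such rounding.
Our arrangement in levels follows the exponential histogram of \citet{DGIM} and the
quantile sketch of \citet{KLL}, from which we also take the idea of tapering the
capacities. What is new here is the combination, and the fact that its variance is
governed by $\Gamma$.

\subsection{Beyond the worst case}

Flow caches with timeouts exploit short lifetimes, but they count a flow again when
it resumes after a pause. Other flow estimators rely on protocol flags that mark
first packets \citep{DLT}. The closest theoretical work is that of \citet{DKLPWZ}.
They parametrize a stream by the number $r$ of keys that occur more than once, and
they beat $\epsilon^{-2}$ when $r$ is small, in particular with a two-pass
algorithm. Since $\Gamma\leq rn$, our one-pass bound applies in their setting with
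$\rho\leq r/n$. It also applies when every key repeats many times, which is the
usual situation for flows.

\section{Self-Forgetting Sample}\label{sec:algorithm}

F-sample keeps first-in first-out queues $Q_0,Q_1,\dots$ of keys. A key in $Q_\ell$
has {\em weight} $2^\ell$. An arriving key is removed from the queue that holds it,
if there is one, and is appended to $Q_0$. When a queue exceeds its capacity, its
two oldest entries leave it and fight a {\em duel}: a fair coin sends one of them to
the next queue, and the other is forgotten. The estimate is the total weight. The
procedure is listed as Algorithm~\ref{alg:f}. The capacities, which are always at
least 2, are chosen in Section~\ref{sec:rule}.

\begin{algorithm}[ht]
\caption{F-sample}\label{alg:f}
\begin{algorithmic}[1]
\STATE Start with empty queues $Q_0,Q_1,\dots$
\FOR{each item $x$ of the stream}
  \STATE if some queue contains $x$, remove $x$ from it
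  \STATE append $x$ to $Q_0$
  \WHILE{some queue holds more keys than its capacity}
    \STATE let $Q_\ell$ be the lowest such queue, and remove its two oldest keys
    \STATE append one of the two, chosen by a fair coin, to $Q_{\ell+1}$
  \ENDWHILE
\ENDFOR
\STATE Return $\hat n=\sum_\ell 2^\ell|Q_\ell|$.
\end{algorithmic}
\end{algorithm}

The motivation is as follows. If neither key in a duel will occur again, the duel
only moves weight between two finished keys. If both will occur again, it only
moves weight that is going to be erased. Error arises only when one key is finished
and the other is not. The algorithm never learns which case it is in, and it does
not need to. We will show that duels of the harmful kind can be frequent only if
many pairs of keys are concurrent.

Each duel discards an entry, so there is at most one duel per item on average. The
only other work is to look up the arriving key among the stored ones.

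\section{Estimation}\label{sec:estimation}

We first express the variance of $\hat n$ as a sum over duels, and then relate the
contents of a queue to the stream.

\subsection{A martingale model}

We identify an entry of a queue with the position in the stream at which it was
created, and call it a {\em token}. A position is {\em final} if it is the last
occurrence of its key, so there are exactly $n$ final positions. A non-final
position $u$ is {\em pending at time $\tau$} if $u\leq\tau<\nxt(u)$. Positions
pending at the same time carry distinct keys. During the duels of update $\tau$,
every stored token is either final or pending at time $\tau$. A duel is {\em mixed}
if exactly one of its two tokens is final, and its {\em level} is the index of the
queue that they leave.

Three facts follow directly from the algorithm.
\begin{itemize}
\item[(F1)] Tokens enter each queue in increasing order of position, and those that
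leave it by a duel do so in the same order. Hence the tokens in lower queues are
later than those in higher queues.
\item[(F2)] A given token enters $Q_\ell$ with probability at most $2^{-\ell}$,
because it must win $\ell$ duels. It fights at most one duel at each level.
\item[(F3)] At most $T2^{-\ell}$ tokens ever enter $Q_\ell$. Hence there are at most
$T2^{-\ell-1}$ duels at level $\ell$, and the sum of $4^{\rm level}$ over all duels
is at most $T^2$.
\end{itemize}

\begin{thm}\label{thm:unbiased}
For every stream,
\[
\E\hat n=n\qquad\text{and}\qquad
\var(\hat n)=\E\sum_{\text{\rm mixed duels}}4^{\rm level}.
\]
\end{thm}

\begin{proof}
Give a final position weight 1 until it is read, weight $2^\ell$ while it is in
$Q_\ell$, and weight 0 after it has lost a duel. Let $M$ be the total weight of the
final positions. Initially $M=n$. At the end all stored tokens are final, so
$M=\hat n$. Line 3 never removes a final token, and neither line 4 nor an unmixed
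duel changes $M$. A mixed duel at level $\ell$ changes $M$ by $\pm2^\ell$ with equal
probabilities. The stream is fixed, so whether a duel is mixed is determined before
its coin is tossed. Thus $M$ is a martingale with at most $T$ random steps, and both
identities follow.
\end{proof}

\subsection{What a queue says about the stream}

The next lemma says that a token in $Q_\ell$ stands for about $2^\ell$ positions of
its own kind.

\begin{lem}\label{lem:conc}
There is an event $\mathcal G$ of probability at least $1-T^{-3}$ on which the
following holds just before every duel. Let $\tau$ be the current time and let
$s\leq s'$ be tokens in the same queue $Q_\ell$. Let $A$ be either the set of final
positions in $[s,s']$, or the set of positions in $[s,s']$ that are pending at time
$\tau$. If $X=|A\cap Q_\ell|$, then
\[
X\ln2-9\ln T\ \leq\ 2^{-\ell}|A|\ \leq\ 2X\ln2+18\ln T .
\]
\end{lem}

The proof is a Chernoff argument and is given in the appendix.

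\section{Dimensioning rule and analysis}\label{sec:rule}

\subsection{Dimensioning rule}

Let $k_0=\lceil200\ln T\rceil$, and fix an integer $k$ with $k_0\leq k\leq T$. We
consider two rules.
\begin{itemize}
\item {\em Flat rule.} Every queue has capacity $k$.
\item {\em Tapered rule.} If $h$ is the highest level used so far, then $Q_\ell$ has
capacity $\max\{k_0,\lceil k/(h-\ell+1)^2\rceil\}$ for $0\leq\ell\leq h$.
\end{itemize}
Neither rule depends on $n$ or $\Gamma$.

\begin{thm}\label{thm:variance}
For every stream of length at most $T$ the following hold.
\begin{itemize}
\item[(a)] With the flat rule, F-sample stores at most $k(2+\log(T/k))$ keys between
items, and
\[
\var(\hat n)\leq153\,\Gamma/k .
\]
\item[(b)] With the tapered rule, it stores at most $2k+k_0(1+\log T)$ keys between
items, and
\[
\var(\hat n)\leq155\,(\Gamma/k)\log^2(16/\rho).
\]
\end{itemize}
With either rule, $\hat n=n$ always if $\Gamma=0$.
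\end{thm}

Since $\rho\log^2(16/\rho)$ is bounded, the variance in (b) is always $O(n^2/k)$,
which is the accuracy of an ordinary distinct sample of $k$ keys. It is $o(n^2/k)$
whenever $\rho\to0$. Part (a) gives the upper bound in \eqref{eq:main}, because
$\Gamma(\sigma')\leq\Gamma(\sigma)$ when $\sigma'$ fits $\sigma$.

\subsection{Analysis}

We count the concurrent pairs in two ways. Let $f_1<\dots<f_n$ be the final
positions, and let $c_i$ be the number of keys that occur both before and after
$f_i$. For a non-final position $u$, let $g(u)$ be the number of final positions
strictly between $u$ and $\nxt(u)$. Then
\begin{equation}\label{eq:count}
\Gamma=\sum_{i=1}^nc_i=\sum_{u\text{ non-final}}g(u).
\end{equation}
The first sum counts each concurrent pair at the earlier of its two final positions.
The second equality holds because a key counted by $c_i$ has exactly one occurrence
$u$ with $u<f_i<\nxt(u)$. Only one key ends at $f_{i+1}$, so we also have
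\begin{equation}\label{eq:slow}
c_{i+1}\geq c_i-1\quad(i<n),\qquad c_n=0 .
\end{equation}

For an integer $\kappa\geq k_0$, call a duel {\em $\kappa$-full} if its queue holds
more than $\kappa$ tokens just before it.

\begin{lem}\label{lem:charge}
On $\mathcal G$, a $\kappa$-full duel at level $\ell$ can occur only if
$\kappa2^\ell\leq4n$. Moreover,
\[
\E\Big[\,1_{\mathcal G}\sum_{\text{\rm mixed $\kappa$-full duels}}4^{\rm level}\Big]
\leq152\,\Gamma/\kappa .
\]
\end{lem}

\begin{proof}
Assume $\mathcal G$, and consider a $\kappa$-full duel at level $\ell$ and time
$\tau$. Put $H=\kappa2^\ell$. Take the $\kappa-1$ tokens that follow the two
duellists in $Q_\ell$, and let $s$ and $s'$ be the first and last of them. At least
$(\kappa-1)/2$ of these tokens are of one kind, final or pending. We have
$9\ln T\leq\kappa/20$ and $\kappa>100$, so
\[
\tfrac12(\kappa-1)\ln2-9\ln T\geq\kappa/4+1 .
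\]
By Lemma~\ref{lem:conc}, the interval $[s,s']$ contains at least $H/4+1$ positions
of that kind. They carry distinct keys, which proves the first claim.

Now suppose the duel is mixed, with final token $f_i$ and pending token $u$. We show
that one of the two belongs to a small set that does not depend on the coins. Define
\begin{align*}
N_\ell&=\{u\text{ non-final}: g(u)\geq H/4\},\qquad J_\ell=\{j: c_j\geq H/8\},\\
P_\ell&=\{f_i:\ (i,\,i+9H/8]\text{ contains at least $H/8$ elements of }J_\ell\}.
\end{align*}
Each $j$ lies in at most $9H/8$ of the intervals $(i,i+9H/8]$, so double counting
gives $|P_\ell|\leq9|J_\ell|$.

{\em Case 1: at least half of the $\kappa-1$ tokens are final.} Then $[s,s']$
contains at least $H/4$ final positions. Since $u<s$ and $s'\leq\tau<\nxt(u)$, we
get $u\in N_\ell$.

{\em Case 2: at least half of them are pending.} Then at least $H/4+1$ keys occur
both in $[s,s']$ and after $s'$. Let $f_j$ be the first final position after $s'$.
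None of these keys ends before $f_j$ and at most one ends at $f_j$, so
$c_j\geq H/4$. By \eqref{eq:slow}, the indices $j,j+1,\dots,j+\lfloor H/8\rfloor$
exist and belong to $J_\ell$.

On the other hand, $Q_\ell$ has at most $(\kappa+1)/2$ final tokens in $[f_i,s']$.
By the upper bound in Lemma~\ref{lem:conc}, the number of final positions in
$[f_i,s']$ is at most
\[
2^\ell\big((\kappa+1)\ln2+\kappa/10\big)\leq H .
\]
Hence $i<j\leq i+H$, and so $f_i\in P_\ell$.

Thus on $\mathcal G$ every mixed $\kappa$-full duel at level $\ell$ involves a token
of the fixed set $N_\ell\cup P_\ell$. By (F2), the expectation in the lemma is at
most $\sum_\ell2^\ell(|N_\ell|+9|J_\ell|)$. The powers of two not exceeding a number
$y\geq0$ sum to at most $2y$. Exchanging the order of summation and using
\eqref{eq:count}, we obtain
\[
\sum_\ell2^\ell|N_\ell|\leq\sum_u\frac{8g(u)}{\kappa}=\frac{8\Gamma}{\kappa},
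\qquad
\sum_\ell2^\ell|J_\ell|\leq\sum_j\frac{16c_j}{\kappa}=\frac{16\Gamma}{\kappa}.
\]
The result follows since $8+9\cdot16=152$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
In a mixed duel the pending token has a later token behind it in its queue, and
their keys are concurrent. So if $\Gamma=0$ there are no mixed duels, and
$\hat n=n$. Assume from now on that $\Gamma\geq1$. By (F3), the complement of
$\mathcal G$ contributes at most $T^{-3}T^2\leq\Gamma/k$ to the variance formula of
Theorem~\ref{thm:unbiased}.

(a) Every duel is $k$-full, so Lemma~\ref{lem:charge} gives the variance bound. If
level $h\geq1$ is used, then more than $k$ tokens have entered $Q_{h-1}$. By (F3),
$2^{h-1}\leq T/k$, so there are at most $2+\log(T/k)$ queues.

(b) By (F3), $h\leq\log T$. The capacities therefore sum to at most
$k\pi^2/6+k_0(1+\log T)$. If $n\leq k$ there are no duels, so assume $n>k$. A duel
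that opens a new level is $k$-full. By Lemma~\ref{lem:charge}, on $\mathcal G$ we
therefore have $2^h\leq8n/k$ throughout.

Every mixed duel involves one of the $n$ final tokens, so by (F2) level $\ell$
contributes at most $2^\ell n$ to the variance. The levels with
$2^\ell\leq\Gamma/(nk)$ contribute at most $2\Gamma/k$ together. At every other
level, on $\mathcal G$,
\[
h-\ell+1\leq\log(16n^2/\Gamma)=\log(16/\rho).
\]
The duels at these levels are thus $\kappa$-full with
$\kappa=\max\{k_0,\lceil k/\log^2(16/\rho)\rceil\}$. Applying
Lemma~\ref{lem:charge} and adding the three contributions completes the proof.
\end{proof}

{\bf Remark.} The user does not need $\Gamma$ in order to assess the error. If
$\hat n_1$ and $\hat n_2$ come from two independent copies, then
$(\hat n_1-\hat n_2)^2/2$ is an unbiased estimate of the variance.

\section{Optimality and comparison}\label{sec:opt}

In this section we show that $\Gamma$ cannot be replaced by a much smaller function
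of the concurrency graph, for any graph of large enough average degree. We then show
that the memory of F-sample is optimal for its guarantee, and compare it with earlier
methods.

\subsection{A lower bound for every pattern of lifetimes}

\begin{thm}\label{thm:every}
There is an absolute constant $c>0$ such that $R_m(\sigma)\geq c\,\Gamma/m$ for every
stream $\sigma$ and every integer $m$ with $1\leq m\leq c\,\Gamma/n$.
\end{thm}

Some upper limit on $m$ is needed. For instance, if the concurrency graph is a union
of small cliques, then storing the most recent keys gives the exact count.

The idea is to place many tests inside the given pattern. Each test asks how many
keys in a block are new. The same long-lived keys may have to serve in many tests, so
the main point is to show that the errors of different tests still add up. For a
single test we use the following variance form of the gap-Hamming lower bound. Its
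spectral proof, in the spirit of \citet{CR}, \citet{Vidick} and \citet{Sherstov}, is
given in the appendix.

\begin{lem}\label{lem:trace}
Let two distributions on $\{-1,1\}^K$ have covariance matrices $\Sigma_1,\Sigma_2$
and relative entropies $D_1,D_2$, in nats, with respect to the uniform distribution.
Then
\[
\tr(\Sigma_1\Sigma_2)\geq0.8K-22(D_1+D_2).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Put $K=250m$ and assume $\Gamma\geq512Kn$. Number the keys of $\sigma$ as $1,\dots,n$
in order of first occurrence. Let $a_i$ be the number of keys $v<i$ whose lifetime
contains the first occurrence of $i$. Then $\sum_ia_i=\Gamma$.

{\em Step 1: windows.} The indices with $a_i\geq256K$ account for at least $\Gamma/2$
of this sum. Among them, repeatedly select a remaining index $i$ with the largest
$a_i$ and discard all other indices within distance $a_i$ of it. Each selection
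removes at most $(2a_i+1)a_i\leq3a_i^2$ from the sum, so
\[
\sum_{i\text{ selected}}a_i^2\geq\Gamma/6 .
\]
For a selected $i$, let $W_i$ consist of the $\lfloor a_i/2\rfloor$ consecutive
indices ending at $i$. These exist because $a_i<i$, and the windows $W_i$ are
disjoint. Let $A_i$ be the set of keys counted by $a_i$ that precede $W_i$. Then
$|A_i|\geq a_i/2$, and
\begin{equation}\label{eq:adj}
v\in A_i\text{ and }v<w\leq i\quad\Longrightarrow\quad
v\text{ and }w\text{ are concurrent in }\sigma .
\end{equation}

{\em Step 2: colors.} Independently for each key, declare it {\em spare} with
probability $1/2$, and otherwise give it one of $2K$ colors uniformly at random. Put
$g_i=\lfloor a_i/(16K)\rfloor\geq a_i/(17K)$. Call a selected index $i$ {\em good} if
$W_i$ contains at least $Kg_i$ spare keys and at least $K$ colors each occur at least
$g_i$ times in $A_i$.

The first condition holds with probability at least $1/2$, since $Kg_i\leq|W_i|/2$.
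The number of keys of a given color in $A_i$ is binomial with mean at least
$a_i/(8K)\geq\max\{32,2g_i\}$. By Chebyshev's inequality it is below $g_i$ with
probability at most $1/8$. By Markov's inequality the second condition then fails with
probability at most $1/4$. So $i$ is good with probability at least $1/4$, and we can
fix a coloring for which
\begin{equation}\label{eq:good}
\sum_{i\text{ good}}a_i^2\geq\Gamma/24 .
\end{equation}
For each good $i$, fix $K$ such colors and $g_i$ keys of $A_i$ in each of them. These
are the colors and keys {\em used by} $i$.

{\em Step 3: a random stream.} Let $J<n$ be the number of good indices. For each color
$b$ independently, let $z_b$ and $(z_{i,b})_{i\text{ good}}$ be a uniformly random
arrangement of the $J+1$ values $0,\dots,J$. For a color $b$ used by $i$, let
$p_{i,b}$ be the unordered pair $\{z_b,z_{i,b}\}$. Put $\xi_{i,b}=1$ if $z_b$ is its
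larger element and $\xi_{i,b}=-1$ otherwise. Draw independent uniform signs
$\eta_{i,b}$, and let $y_{i,b}$ be the larger element of $p_{i,b}$ if $\eta_{i,b}=1$
and the smaller one otherwise.

Build $\sigma'$ by running through $v=1,\dots,n$ and doing two things in order.
\begin{itemize}
\item If $v$ is the first index of a good window $W_i$, emit {\em test $i$}. It lists
the keys $(w,y_{i,b})$, where $w$ runs over the keys used by $i$ and $b$ is the color
of $w$.
\item If $v$ has a color $b$, emit the {\em base key} $(v,z_b)$.
\end{itemize}
These keys come from a universe of size at most $n^2\leq U$. If
$\eta_{i,b}=\xi_{i,b}$, the $g_i$ keys of color $b$ in test $i$ repeat base keys.
Otherwise they are {\em new} keys that occur nowhere else. Hence
\begin{equation}\label{eq:n}
n(\sigma')=\text{constant}-\tfrac12\sum_{i\text{ good}}g_i\langle\xi_i,\eta_i\rangle .
\end{equation}

We check that $\sigma'$ always fits $\sigma$. Test $i$ has length $Kg_i$, at most the
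number of spare keys in $W_i$, so $\sigma'$ has length at most $n$. Map the base key
$(v,z_b)$ to $v$, and map the new keys of test $i$ to distinct spare keys of $W_i$.
This map is injective. Two new keys are never concurrent. If base keys $v<w$ are
concurrent in $\sigma'$, then $v$ recurs in a test $i'$ after $w$ is emitted, so
$v\in A_{i'}$ and $v<w\leq i'$. If base key $v$ is concurrent with a new key of test
$i$, then $v$ precedes $W_i$ and $v\in A_{i'}$ for some $i'\geq i$. In both cases
\eqref{eq:adj} shows that the images are concurrent in $\sigma$.

{\em Step 4: the errors add.} Run any $m$-bit algorithm on $\sigma'$, and let $S_i^-$
and $S_i^+$ be its states just before and just after test $i$. Let $\mathcal Z$ consist
of $\omega$, all the values $z_b$ and $z_{i,b}$, and all the states $S_i^\pm$. The
output is a function of $\mathcal Z$, so the mean square error is at least
$\E\var(n(\sigma')\mid\mathcal Z)$. We also use the much smaller variable
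\[
Z_i=\big(\omega,\ (p_{i,b})_b,\ S_i^-,\ S_i^+\big).
\]
(Conditioning on an unordered pair in order to restore independence is a device in
the style of \citealp{BJKS}.)

Once $\omega$ and the values are fixed, prescribing the states imposes one separate
condition on each $\eta_i$, namely that test $i$ lead from $S_i^-$ to $S_i^+$. This
condition is determined by $Z_i$. So, given $\mathcal Z$, the vectors $\eta_i$ are
independent, and the law of $\eta_i$ is the same as its law given $Z_i$. Writing
$\Sigma_i={\rm Cov}(\eta_i\mid Z_i)$, we get from \eqref{eq:n}
\[
\var(n(\sigma')\mid\mathcal Z)=\tfrac14\sum_{i\text{ good}}g_i^2\,
\xi_i^{\top}\Sigma_i\,\xi_i .
\]

We now average each term on its own, conditioning only on $Z_i$. Given $\omega$ and
the pairs $(p_{i,b})_b$, each of $\xi_i$ and $\eta_i$ is uniform on $\{-1,1\}^K$. The
two states carry at most $2m$ bits. Therefore the laws of $\xi_i$ and of $\eta_i$ given
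$Z_i$ each have expected relative entropy at most $2m\ln2$ with respect to the uniform
law. By Lemma~\ref{lem:trace},
\[
\E\,\xi_i^{\top}\Sigma_i\,\xi_i\ \geq\
\E\tr\big({\rm Cov}(\xi_i\mid Z_i)\,\Sigma_i\big)\ \geq\ 0.8K-88m\ln2\ \geq\ K/2 .
\]
With \eqref{eq:good}, the mean square error averaged over $\sigma'$ is at least
\[
\frac K8\sum_{i\text{ good}}g_i^2\ \geq\ \frac{\Gamma}{8\cdot17^2\cdot24\,K}.
\]
Some fixed $\sigma'$ attains this average, and $K=250m$.
\end{proof}

{\bf Remark.} The same proof applies to algorithms that make $p$ passes. Record the
states of all passes in $S_i^\pm$ and replace $m$ by $pm$ throughout.

\subsection{Memory efficiency}

\begin{thm}\label{thm:memory}
Let $8\leq k\leq T$. If an $m$-bit algorithm has mean square error at most
$\Gamma(\sigma)/k$ on every stream $\sigma$ of length at most $T$, then
\[
m=\Omega\big(k\log(2T/k)\log U\big).
\]
\end{thm}

For $k\geq2\ln T$ this matches Theorem~\ref{thm:variance}(a) with capacity $153k$, or
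the list of all keys if $153k>T$.

\begin{proof}
Put $d_0=0$, $r_j=1+\lfloor8d_{j-1}/k\rfloor$ and $d_j=d_{j-1}+r_j$. Since $k\geq8$, we
have $4d_j/k\leq r_j$. Also $d_j+k/8\leq(1+8/k)(d_{j-1}+k/8)$, so $d_J\leq T/2$ for
$J=\lfloor(k/8)\ln(4T/k)\rfloor$.

Let $V=\lfloor U/T\rfloor$, and let $v_1,\dots,v_J$ be independent and uniform on
$\{1,\dots,V\}$. Form a prefix from blocks $J,J-1,\dots,1$, in this order. Block $j$ has
length $r_j$, and its item at position $t$ is the key $(t,v_j)$. Let $S$ be the state
after the prefix.

Consider appending a copy of block $j$ in which $v_j$ is replaced by a value $v$. If
$v\neq v_j$, no key repeats and $\Gamma=0$, so the output is $d_J+r_j$ almost surely. If
$v=v_j$, the true count is $d_J$ and $\Gamma\leq r_jd_j$. The mean square error is then
at most $r_jd_j/k\leq r_j^2/4$, so the output is $d_J+r_j$ with probability at most
$1/4$.

An observer who knows $S$ and $\omega$ can try every $v$. With probability at least
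$3/4$ some $v$ gives an output other than $d_J+r_j$, and this $v$ is then certainly
$v_j$. Hence the mutual information satisfies $I(v_j;S\mid\omega)\geq\frac34\log V$.
The $v_j$ are independent, so $m\geq\frac34J\log V$. Finally
$V\geq\lfloor\sqrt U\rfloor$, because $U\geq T^2$.
\end{proof}

\subsection{Comparison with earlier algorithms}

\begin{cor}\label{cor:di}
There are absolute constants $c,C>0$ such that, for $n\geq Cm$, every
duplicate-insensitive $m$-bit algorithm has mean square error at least $cn^2/m$ on some
stream with at most $n$ keys and $\Gamma=0$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:every} to $\sigma=(1,\dots,n,1,\dots,n)$, for which
$\Gamma=\binom n2$. Delete all repeated occurrences from the resulting hard stream. This
changes neither the count nor the output.
\end{proof}

So the gain of F-sample cannot be obtained by tuning S-bitmap or any of the sketches in
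Section~2.2. Table~\ref{tb:compare} summarizes the orders of magnitude.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Memory & Variance\\
\hline
S-bitmap & $k\log T$ bits & $n^2/k$\\
Compressed martingale sketches & $k+\log T$ bits & $n^2/k$\\
Single-rate distinct sample & $k$ keys & $n^2/k$\\
F-sample, tapered rule & $k+\log^2T$ keys & $(\Gamma/k)\log^2(16/\rho)$\\
F-sample, flat rule & $k\log(2T/k)$ keys & $\Gamma/k$\\
\hline
\end{tabular}
\caption{Memory and variance up to constant factors. The first two methods assume ideal
hashing. A key takes $\lceil\log U\rceil$ bits.}\label{tb:compare}
\end{table}

When $\rho$ is a constant, the bit sketches are smaller than F-sample because they store
no keys. The two advantages can be combined. Run a standard sketch alongside F-sample to
obtain an interval that, with probability $0.95$, contains $n$ and has length
$O(\epsilon n)$. Report the point of this interval nearest to $\hat n$. By Chebyshev's
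inequality, with the flat rule the error is $O(\min\{\epsilon n,\sqrt{\Gamma/k}\})$ with
probability at least $0.9$.

\section{Application to flow traffic}\label{sec:flow}

\subsection{Links of different speeds}

Suppose a link carries $n$ flows whose start times are independent and uniform over a
period of length $D$. Flow $i$ lasts at most $d_i$, where the $d_i$ are arbitrary fixed
numbers with average $\bar d$. The packets within each flow may be placed in any way,
subject to a total of at most $T$. Flows $i$ and $j$ are concurrent with probability at
most $(d_i+d_j)/D$, so $\E\Gamma\leq n^2\bar d/D$. With the flat rule,
Theorem~\ref{thm:variance} gives
\[
\sqrt{\E(\hat n/n-1)^2}\ \leq\ \sqrt{\frac{153}{k}}\cdot\sqrt{\frac{\bar d}{D}} .
\]
This bound does not depend on $n$. It is thus uniform over links of all speeds, as
\citet{CCSN} required. It also improves as the observation period grows relative to the
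mean flow duration, which the error of S-bitmap does not. Only the mean matters, so a
small share of flows that last the whole period does little harm.

\subsection{Counts over recent windows}

An operator often wants the count since a time that is chosen afterwards. For this,
store each token's position with its key.

\begin{cor}
Let $n_s$ and $\Gamma_s$ refer to the part of the stream from position $s$ on, and let
$\hat n_s$ be the total weight of the stored tokens in that part. With the flat rule,
$\E\hat n_s=n_s$ and
\[
\var(\hat n_s)\leq152\,\Gamma_s/k+23\,n_s^2/k^2 .
\]
\end{cor}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:unbiased} with the final positions that are at
least $s$. If $n_s<k$, no token from $s$ on ever fights a duel, and the estimate is
exact. Otherwise the complement of $\mathcal G$ contributes at most $1/T\leq n_s^2/k^2$.
On $\mathcal G$, the duels with both tokens at least $s$ contribute at most
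$152\,\Gamma_s/k$, because the proof of Lemma~\ref{lem:charge} then involves only
positions from $s$ on. By (F1), at most one duel per level has a token on each side of
$s$. For such a duel the same proof gives $k2^\ell\leq4n_s$, so these duels contribute at
most $\frac43(4n_s/k)^2\leq22\,n_s^2/k^2$.
\end{proof}

\section{Conclusion}

The $\epsilon^{-2}$ cost of distinct counting comes from keys that are active at the same
time. For every pattern of lifetimes whose average concurrency is large compared with the
memory, the best possible mean square error is, up to logarithmic factors, the number of
concurrent pairs divided by the memory. One short, exactly unbiased algorithm attains this
for all such patterns without knowing them.

The results do not improve the worst case, and they assume a stream that does not react
to the algorithm's coins. We have not optimized the constants and report no experiments.
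The logarithmic factors are necessary for a uniform bound in terms of $\Gamma$, by
Theorem~\ref{thm:memory}, but they are not necessary for the complete graph. It remains
open to determine $R_m(\sigma)$ within a constant factor for each individual pattern.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:conc}}

Fix $s\leq s'\leq\tau$, a level $\ell$, one of the two sets $A$, and
$\theta\in\{1,-1/2\}$. The set $A$ depends only on the stream, and line 3 removes no token
of $A$ up to the end of update $\tau$. For $t\in A$ define a weight $w_t$ as follows. It
is 1 until $t$ is read, $2^j$ while $t$ is in a queue $Q_j$ with $j<\ell$, and 0 after $t$
has lost a duel below level $\ell$. Once $t$ enters $Q_\ell$ it stays equal to $2^\ell$.
Up to the end of update $\tau$, consider
\[
Y=\prod_{t\in A}\big(1+\theta\,2^{-\ell}w_t\big)>0 .
\]

Only a duel at a level $j<\ell$ can change $Y$. Put $a=\theta2^{j-\ell}$. If exactly one
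duellist is in $A$, its factor $1+a$ becomes $1+2a$ or 1 with equal probabilities. If both
are in $A$, their product $(1+a)^2$ becomes $1+2a$, which is smaller. So $Y$ is a positive
supermartingale. Its initial value is at most $e^{\theta\mu}$, where $\mu=2^{-\ell}|A|$. By
the maximal inequality, except with probability $T^{-9}$ we have at all times
\begin{equation}\label{eq:ville}
Y\leq T^9e^{\theta\mu}.
\end{equation}
By (F3) only levels with $2^\ell\leq T$ matter, so there are at most $4T^4$ choices of
$(s,s',\tau,\ell,A,\theta)$. Let $\mathcal G$ be the event that \eqref{eq:ville} holds for
all of them. Its complement has probability at most $4T^{-5}\leq T^{-3}$.

Now suppose that $s$ and $s'$ are both in $Q_\ell$ just before a duel of update $\tau$. By
(F1), no token in $[s,s']$ is in a lower queue, and none has left $Q_\ell$ by a duel. Hence
$w_t=2^\ell$ for the $X$ tokens in $A\cap Q_\ell$, and $w_t=0$ for the rest of $A$. Thus
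$Y=(1+\theta)^X$. For $\theta=1$, inequality \eqref{eq:ville} reads
$X\ln2\leq\mu+9\ln T$. For $\theta=-1/2$ it reads $\mu/2\leq X\ln2+9\ln T$. These are the
two claims. \qed

\subsection*{Proof of Lemma~\ref{lem:trace}}

Let $\xi$ have one of the two distributions, with mean $\mu$, covariance $\Sigma$ and
relative entropy $D$. Let $\zeta$ be uniform on $\{-1,1\}^K$. We use the standard
inequalities
\[
\E\phi(\xi)\leq D+\ln\E e^{\phi(\zeta)}\quad\text{for every function }\phi,\qquad
\E e^{\langle v,\zeta\rangle}\leq e^{|v|^2/2}.
\]
Taking $\phi(x)=\langle\mu,x\rangle$ gives $|\mu|^2\leq2D$, so
$\tr\Sigma=K-|\mu|^2\geq K-2D$.

Let $P$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with
eigenvalue above 1, and let $r$ be its rank. With $\gamma$ a standard Gaussian vector
independent of $\zeta$,
\[
\E e^{|P\zeta|^2/20}=\E e^{\langle P\gamma,\zeta\rangle/\sqrt{10}}
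\leq\E e^{|P\gamma|^2/20}=0.9^{-r/2}\leq e^{0.055r}.
\]
Taking $\phi(x)=|Px|^2/20$ gives $\tr(P\Sigma)\leq\E|P\xi|^2\leq1.1r+20D$.

Let $B$ be obtained from $\Sigma$ by lowering every eigenvalue above 1 to 1. Then
$0\preceq B\preceq I$, $B\preceq\Sigma$, and
\[
\tr B=\tr\Sigma-\big(\tr(P\Sigma)-r\big)\geq0.9K-22D .
\]
Form $B_1$ and $B_2$ in this way from the two distributions. The product of two positive
semidefinite matrices has nonnegative trace. In particular $\tr((I-B_1)(I-B_2))\geq0$, and
\[
\tr(\Sigma_1\Sigma_2)\geq\tr(B_1B_2)\geq\tr B_1+\tr B_2-K\geq0.8K-22(D_1+D_2).
\]
This completes the proof. \qed

\end{document}
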